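# Tower-Type Thresholds for Non-Uniform Language Generation with Rate-Limited Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

In language generation with *replay* (Racca, Valko, and Sanyal, 2026), an adversary may feed an algorithm's earlier outputs back to it as examples. Recent work determines which sample thresholds are achievable when replay is absent and when it is unrestricted. We study the intermediate case in which, at every time, at most a fixed fraction $\varepsilon\in(0,1)$ of the distinct inputs lie outside the target. We show that every such rate has a non-elementary worst-case cost. For the cofinite languages, we give explicit thresholds that are achievable without replay. At rate $\varepsilon$, every deterministic algorithm must raise some threshold of size at most $n$ to a tower of twos of height $n/\lfloor1/\varepsilon\rfloor-O(1)$, where the constant depends on $\varepsilon$ and the algorithm. Conversely, height $n/(\lceil1/\varepsilon\rceil-1)+\log^*n+O_\varepsilon(1)$ suffices for every collection and every assignment of thresholds achievable without replay. The leading terms agree whenever $1/\varepsilon$ is not an integer. The cost falls to linear if only finitely many languages share each threshold. It falls to order $n^{1/(1-\beta)}$ if at most $q^\beta$ of the first $q$ distinct inputs are errors, for a fixed $0\le\beta<1$.

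## 1 Introduction

Kleinberg & Mullainathan (2024) model language generation as a game. An adversary shows strings from a hidden member of a known collection of infinite languages, and an algorithm must eventually respond with new strings of that language. In *non-uniform generation* (Li, Raman, and Tewari, 2025; Charikar & Pabbaraju, 2025a), each language $L$ has a threshold $d(L)$, and the algorithm must be correct on $L$ from the moment it has seen $d(L)$ distinct inputs. The function $d$ is called a *threshold profile*.

Racca, Valko, and Sanyal (2026) let the adversary return earlier outputs as inputs, including wrong ones. They showed that this can make non-uniform generation impossible. Anonymous (2026) then characterized the achievable profiles both with and without replay. Consider a nonempty subfamily with bounded thresholds and a finite intersection. Without replay, the size of the intersection must be below the largest threshold in the subfamily. With replay, it must be below the smallest.

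The lower bounds in both papers place no limit on how many replayed strings are wrong. We ask how far the thresholds can be improved when the inputs are almost entirely correct. For instance, suppose that at most one percent of the inputs are ever wrong. Can the thresholds stay within a constant factor, or a polynomial, of their values without replay? We show that no fixed number of exponentiations is enough.

### 1.1 Our Results

Replay has *rate* $\varepsilon$ if, for every $q$, at most $\varepsilon q$ of the first $q$ distinct inputs lie outside the target. Correct replays are not counted, since an ordinary adversary may already present them. Rate $0$ is ordinary generation, and rate $1$ is unrestricted replay. Algorithms are deterministic and have no computational restrictions.

**A tower lower bound.** Our main result concerns the cofinite sets of nonnegative integers.

**Informal theorem (Theorem 3.2).** *The cofinite languages have a profile $d$, achievable without replay, with the following property. Fix $0<\varepsilon<1$ and a profile $D$ achievable at rate $\varepsilon$. For every large $n$, some language $H$ has $d(H)\le n$, while $D(H)$ exceeds a tower of twos of height $n/\lfloor1/\varepsilon\rfloor-O(1)$. The constant depends on $\varepsilon$ and $D$.*

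Finitely many cofinite languages always have an infinite intersection. By Anonymous (2026, Corollaries 5.1 and B.1), any finite set of them can therefore be given threshold $1$, even under unrestricted replay. The tower is the cost of serving infinitely many languages by a common deadline.

**The optimal height.** We next show that no collection is substantially worse.

**Informal theorem (Theorem 4.1).** *Fix $0<\varepsilon<1$, any collection, and any profile $d$ achievable without replay. At rate $\varepsilon$, it suffices to replace each threshold $n$ by a tower of twos of height $n/(\lceil1/\varepsilon\rceil-1)+\log^*n+O_\varepsilon(1)$.*

Thus the optimal worst-case height is $(1+o(1))\,n/k$ throughout each interval $\frac1{k+1}<\varepsilon<\frac1k$. It jumps as $\varepsilon$ crosses $\frac12,\frac13,\frac14,\dots$. At $\varepsilon=1/k$ itself, our bounds place the leading coefficient between $1/k$ and $1/(k-1)$, and we leave its value open.

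**Extensions.** Section 5 shows that two features of the lower bound matter. If only finitely many languages share each threshold, the cost at any fixed rate below $1$ is a constant factor. If the allowance $\varepsilon q$ is reduced to $q^\beta$, with $0\le\beta<1$, the optimal worst-case threshold has order $n^{1/(1-\beta)}$.

### 1.2 Other Related Work

The closest results are the two profile characterizations of Anonymous (2026, Theorem 4.1 and Proposition A.1), which concern rates $1$ and $0$. We know of no published threshold bounds for the rates in between. Charikar & Pabbaraju (2025b) study trade-offs among the thresholds of different languages without replay.

In models of external noise, wrong inputs need not be earlier outputs (Raman & Raman, 2025). Li & Zhang (2026) show that one such string can destroy non-uniform generatability, and that all positive finite noise levels are equivalent. Their proof takes the closure of strings that were themselves drawn from closures, an idea we also use in Section 4. Mehrotra et al. (2026) study generation in the limit under vanishing and constant noise rates. For finite collections, Butoi & Cotterell (2026) show that finite noise changes the sample complexity by an additive term.

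Our lower bound uses three classical tools: Ackermann's (1937) coding of finite sets, Graham's (1966) list scheduling, and the potential argument behind Blackwell's (1956) approachability theorem. We prove everything we need from them.

## 2 Preliminaries

Let $U$ be countably infinite, and let $\mathcal C$ be a nonempty, possibly uncountable, collection of infinite subsets of $U$. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(h+1)=2^{\operatorname{tow}(h)}$. Let $\log^*q$ be the least $h$ with $\operatorname{tow}(h)\ge q$.

**Replay with a budget.** An algorithm maps each finite input sequence $x_1,\dots,x_t$ to an output $o_t\in U$. Outputs may repeat. Write $S_t=\{x_1,\dots,x_t\}$ and $q_t=|S_t|$. A *budget* is a nonnegative function $\rho$ on the positive integers, known to the algorithm. A transcript is *legal* for a target $L\in\mathcal C$ if every round satisfies
$$x_t\in L\cup\{o_1,\dots,o_{t-1}\}\qquad\text{and}\qquad|S_t\setminus L|\le\rho(q_t).$$
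Rate $\varepsilon$ means $\rho(q)=\varepsilon q$.

**Definition 2.1.** A profile $D$ assigns a positive integer to each language. It is *achievable with budget $\rho$* if one algorithm satisfies
$$q_t\ge D(L)\quad\Longrightarrow\quad o_t\in L\setminus S_t$$
for every target $L$ and every transcript legal for $L$. A nondecreasing function $F$ is a *universal overhead* for $\rho$ if, for every collection and every profile $d$ achievable without replay, the profile $F\circ d$ is achievable with budget $\rho$.

**Closure.** Given a profile $d$ and a finite set $S$, define
$$\operatorname{cl}(S)=\bigcap\{H\in\mathcal C:\ S\subseteq H,\ d(H)\le|S|\},$$
where an empty intersection is $U$. This is the closure of Li, Raman, and Tewari (2025), restricted to languages whose thresholds $S$ has reached. Part (a) below is also a consequence of Anonymous (2026, Proposition A.1).

**Lemma 2.2.** *Suppose $d$ is achievable without replay, and let $A$ and $S$ be finite.*

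*(a) The set $\operatorname{cl}(S)$ is infinite.*

*(b) If $S\subseteq\operatorname{cl}(A)$ and $|S|\ge|A|$, then $\operatorname{cl}(S)\subseteq\operatorname{cl}(A)$.*

*Proof.* Suppose $\operatorname{cl}(S)$ is finite, and present all of its elements. This is an ordinary transcript for every language in the defining intersection, and it reaches all of their thresholds. The last output must be an unseen element of $\operatorname{cl}(S)$, but none exists. This proves (a).

For (b), each language in the intersection defining $\operatorname{cl}(A)$ contains $S$ and has threshold at most $|S|$. It therefore contains $\operatorname{cl}(S)$. □

## 3 Bounding Thresholds from Below

This section proves the tower lower bound. We begin with the collection and its profile.

**Example 3.1.** Let $U=\{0,1,2,\dots\}$, and let $\mathcal C$ consist of all cofinite subsets of $U$. Let $P(z)$ be the set of positions of the ones in the binary expansion of $z$, so that $z=\sum_{y\in P(z)}2^y$. Every element of $P(z)$ is smaller than $z$. Define
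$$d(H)=1+\max\{|P(z)|:\ z\notin H,\ P(z)\subseteq H\},$$
with $\max\varnothing=0$. In particular, $d(U)=1$.

Without replay, the algorithm $o_t=\sum_{y\in S_t}2^y$ achieves $d$. Its output exceeds every input, so it is unseen. Moreover, $P(o_t)=S_t\subseteq H$, so $o_t\notin H$ would imply $d(H)>q_t$.

**Theorem 3.2.** *For every $0<\varepsilon<1$, there is a constant $c_\varepsilon$ with the following property. Let $D$ be achievable at rate $\varepsilon$ for the collection of Example 3.1. For every integer $h\ge0$, some $H\in\mathcal C$ satisfies*
$$d(H)\le D(U)+\lfloor1/\varepsilon\rfloor\,h+c_\varepsilon\qquad\text{and}\qquad D(H)>\operatorname{tow}(h).$$

The language $H$ will omit a descending path that starts at a late output of the algorithm. The difficulty is to keep this path sparse in every prefix of the inputs at once. We express that task as a game.

### 3.1 Reduction to a Blocking Game

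A token starts at a nonnegative integer. Before each move, *Blocker* names a set of at most $g$ integers. *Runner* then stops, or moves the token to any smaller nonnegative integer outside that set. Blocks last for one move only. Let $V$ be the set of integers on which the token lands, excluding its starting point.

Blocker can run several strategies together by taking the union of their blocked sets. The numbers of blocks add, and every strategy keeps its guarantee.

Say that *$g$ blocks enforce $\rho$ up to $N$* if, for all distinct $x_1,\dots,x_N\in U$ and every starting point, Blocker can ensure
$$|V\cap X_q|\le\rho(q)\quad\text{for all }q\le N,\qquad\text{where }X_q=\{x_1,\dots,x_q\}.\tag{1}$$
The order of the $x_i$ need not be related to their numerical order.

**Lemma 3.3.** *Suppose $g$ blocks enforce $\rho$ up to $N$, and $D$ is achievable with budget $\rho$ in Example 3.1. Then some $H$ has $d(H)\le D(U)+g+1$ and $D(H)>N$.*

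*Proof.* Let $s=D(U)$. If $s>N$, take $H=U$. Otherwise, present $s$ distinct strings and then always replay the latest output. This transcript is legal for $U$, so every output from round $s$ onward is unseen. Hence $x_1,\dots,x_N,o_N$ are distinct.

Start the token at $o_N$, and let Blocker enforce (1). Put $n=s+g+1$. At a point $z$ with $|P(z)|<n$, Runner stops. At any other point $z$, Runner moves to an element of $P(z)$ that is neither blocked nor in $X_s$. Such an element exists by the choice of $n$.

The token descends, so $H=U\setminus(V\cup\{o_N\})$ is cofinite. Every $z\notin H$ has either $|P(z)|<n$ or $P(z)\not\subseteq H$. Thus $d(H)\le n$.

The first $s$ inputs belong to $H$, and the others are replays. Also, $X_q\setminus H=V\cap X_q$ for every $q\le N$. By (1), the first $N$ rounds are legal for $H$. Since $q_N=N$ and $o_N\notin H$, we have $D(H)>N$. □

At rate $1$, no blocks are needed. The lemma then shows that $D$ is unbounded on $\{H:d(H)\le D(U)+1\}$. Unrestricted replay therefore has no universal overhead.

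### 3.2 Strategies for Blocker

We first control one weighted sum, then many large sets, and finally all prefixes.

**Lemma 3.4.** *Let $w:U\to[0,\infty)$ have finite total weight $W$. With $k$ blocks, Blocker can ensure $\sum_{y\in V}w(y)\le W/(k+1)$.*

*Proof.* Place $0,1,2,\dots$ in order on $k+1$ piles, always putting the next integer on top of a pile of least weight. Let $\Lambda(z)$ be the least pile weight after $0,\dots,z-1$ have been placed. The function $\Lambda$ is nondecreasing and lies between $0$ and $W/(k+1)$.

When the token is at $z$, Blocker considers the piles formed by $0,\dots,z-1$. It selects a lightest pile and blocks the top of every other nonempty pile. We claim that any allowed move from $z$ to $y$ satisfies
$$\Lambda(y)+w(y)\le\Lambda(z).\tag{2}$$

The left side is the weight of the pile containing $y$ just after $y$ was placed. If that pile is the selected one, (2) follows immediately. Otherwise $y$ is not its top, so some $y'$ with $y<y'<z$ was placed directly on $y$. The pile was lightest at that moment, which gives $\Lambda(y)+w(y)=\Lambda(y')\le\Lambda(z)$.

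Summing (2) over all moves proves the lemma. □

The same $k$ blocks can protect many sets almost equally well. Blocker divides the integers into intervals and, in each one, gives more weight to the sets that Runner has visited too often.

**Lemma 3.5.** *Let $0<\eta<1$, and let $Y_1,\dots,Y_m\subseteq U$ be finite sets, each of size at least $3m^2/\eta^3$. With $k$ blocks, Blocker can ensure*
$$|V\cap Y_i|\le\Big(\frac1{k+1}+2\eta\Big)|Y_i|\qquad\text{for every }i.$$

*Proof.* Give each integer $y$ the mass $\mu(y)=\sum_{i:\,y\in Y_i}1/|Y_i|$. The total mass is $m$, and each point has mass at most $\delta=\eta^2/m$.

Starting from $0$, divide $U$ greedily into maximal intervals of mass at most $\delta$. The last interval is infinite. Two consecutive intervals have total mass greater than $\delta$, so there are at most $2m/\delta+1\le3m^2/\eta^2$ intervals.

The token never returns to an interval it has left. Call its first landing in an interval an *entry*, and its other landings *internal*. The total number of entries is at most $3m^2/\eta^2\le\eta|Y_i|$ for every $i$. It remains to bound the internal landings.

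For a visited interval $J$, define
$$\sigma_i(J)=\frac{|J\cap Y_i|}{|Y_i|},\qquad\alpha_i(J)=\frac{\#\{\text{internal landings in }J\cap Y_i\}}{|Y_i|},\qquad\Delta_i(J)=\alpha_i(J)-\frac{\sigma_i(J)}{k+1}.$$
Then $|\Delta_i(J)|\le\sigma_i(J)$ and $\sum_i\sigma_i(J)=\mu(J)\le\delta$.

When the token enters $J$, let $r_i$ be the sum of $\Delta_i$ over the previously visited intervals, and write $r_i^+=\max\{r_i,0\}$. While the token is in $J$, Blocker follows Lemma 3.4 with the weight
$$w(y)=\sum_{i:\,y\in J\cap Y_i}\frac{r_i^+}{|Y_i|}.$$
The internal landings have weight $\sum_ir_i^+\alpha_i(J)$, and the total weight is $\sum_ir_i^+\sigma_i(J)$. Therefore
$$\sum_ir_i^+\Delta_i(J)\le0.\tag{3}$$

Consider the potential $\Phi=\sum_i(r_i^+)^2$, which starts at zero. For all reals $r$ and $\Delta$, we have $((r+\Delta)^+)^2\le(r^++\Delta)^2$. By (3), the visit to $J$ increases $\Phi$ by at most
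$$\sum_i\Delta_i(J)^2\le\sum_i\sigma_i(J)^2\le\delta\,\mu(J).$$
After the last visit, $\Phi\le\delta m=\eta^2$, so $\sum_J\Delta_i(J)\le\eta$ for every $i$. Since $\sum_J\sigma_i(J)\le1$, it follows that $\sum_J\alpha_i(J)\le\frac1{k+1}+\eta$. Adding the entries completes the proof. □

Logarithmically many prefixes approximate all the others. One group of $k$ blocks can consequently cover an exponentially long range of prefix lengths.

**Proposition 3.6.** *For every $0<\varepsilon<1$, there is a constant $c$ such that, for all $N$, $\lfloor1/\varepsilon\rfloor\log^*N+c$ blocks enforce the budget $\varepsilon q$ up to $N$.*

*Proof.* Let $k=\lfloor1/\varepsilon\rfloor$. Since $1/(k+1)<\varepsilon$, we can choose $0<\eta<1$ with
$$(1+\eta)\Big(\frac1{k+1}+2\eta\Big)\le\varepsilon.$$
For $q\le N$, let $j$ be least with $(1+\eta)^j\ge q$, and put $\hat q=\min\{N,\lfloor(1+\eta)^j\rfloor\}$. Then $q\le\hat q\le(1+\eta)q$.

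Set $M_h=\operatorname{tow}(h)^3$. As $q$ ranges over $M_h<q\le\min\{N,M_{h+1}\}$, the number of different sets $X_{\hat q}$ is at most
$$m_h=1+\log_{1+\eta}M_{h+1}=1+\frac{3\operatorname{tow}(h)}{\log_2(1+\eta)}.$$
Each has more than $M_h$ elements. There is an $h_0$, depending only on $\eta$, such that $M_h\ge3m_h^2/\eta^3$ for all $h\ge h_0$. For each such $h$, Lemma 3.5 uses $k$ blocks to ensure
$$|V\cap X_q|\le|V\cap X_{\hat q}|\le\Big(\frac1{k+1}+2\eta\Big)\hat q\le\varepsilon q$$
throughout the corresponding range of $q$.

At most $\log^*N$ values of $h$ have $M_h<N$. Blocker runs the strategies for those that are at least $h_0$ together. It also blocks every $x_i$ with $i\le M_{h_0}$ on every move, which handles the remaining prefixes. We may therefore take $c=M_{h_0}$. □

*Proof of Theorem 3.2.* Apply Proposition 3.6 and Lemma 3.3 with $N=\operatorname{tow}(h)$, and set $c_\varepsilon=c+1$. □

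## 4 Bounding Thresholds from Above

We now give an algorithm whose tower height matches Theorem 3.2 to leading order when $1/\varepsilon$ is not an integer.

**Theorem 4.1.** *Let $0<\varepsilon<1$ and $k=\lceil1/\varepsilon\rceil-1$. Rate $\varepsilon$ has a universal overhead $F$ with*
$$\log^*F(n)\le\frac nk+\log^*n+O_\varepsilon(1).$$

Fix a collection and a profile $d$ achievable without replay. A *plan* for a nonempty finite set $A$ is an infinite sequence $y_1,y_2,\dots$ of distinct strings in $\operatorname{cl}(A)$. We first show how to follow a plan so that its prefixes inherit nearly the adversary's error rate. We then construct plans in which that rate forces all sufficiently late strings to be correct.

### 4.1 Following a Plan

Fix $0<\theta\le1/2$ and one plan for every nonempty finite set. As in Racca, Valko, and Sanyal (2026), the algorithm records the *sure* inputs
$$R_t=\{x_j:\ j\le t,\ x_j\notin\{o_1,\dots,o_{j-1}\}\}.$$
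These belong to the target. The set $R_t$ can change only when $q_t$ increases.

Round $t$ is a *restart* if $q_t>q_{t-1}$ and $|R_t|\ge\theta q_t$, where $q_0=0$. In particular, round $1$ is a restart. At a restart, the algorithm adopts the plan for $A=R_t$. In every round, it outputs the first string of its current plan that is not in $S_t$. Its outputs are therefore always unseen.

**Lemma 4.2.** *Consider a replay transcript for a target $L$, and let $n=d(L)$. In round $t$, let $y_1,y_2,\dots$ be the current plan, let $A$ be its set, and write $o_t=y_{p_t+1}$. If $|A|\ge n$, then $o_t\in L$. Otherwise, both of the following hold.*

*(a) We have $p_t\ge q_t/2-2n/\theta$.*

*(b) If $2n/\theta^2\le p\le p_t$, then some round $u\le t$ has $\{y_1,\dots,y_p\}\subseteq S_u$ and $q_u\le\frac{1+\theta}{1-\theta}\,p$.*

*Proof.* If $|A|\ge n$, then $A\subseteq L$ gives $\operatorname{cl}(A)\subseteq L$, so the whole plan is correct. Assume $|A|<n$. Let $\tau\le t$ be the latest restart, and put $Q=q_\tau$. Then $Q\le|A|/\theta<n/\theta$.

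Fewer than $Q$ plans were adopted before $\tau$, because restarts occur at different input counts. Under any one plan, the output changes only after it has been seen. Hence fewer than $Q$ strings output before $\tau$ lie outside $S_\tau$.

For $\tau\le u\le t$, write $o_u=y_{p_u+1}$. Each element of $S_u\setminus S_\tau$ is one of those earlier outputs, a sure input, or one of $y_1,\dots,y_{p_u}$. Thus $q_u\le2Q+|R_u|+p_u$.

If $q_u>Q$, the round in which the count reached $q_u$ was not a restart, so $|R_u|<\theta q_u$. We obtain
$$(1-\theta)q_u\le2Q+p_u,\tag{4}$$
which also holds trivially when $q_u=Q$. Taking $u=t$ proves (a).

For (b), let $u$ be the first round in $[\tau,t]$ with $p_u\ge p$. If $u=\tau$, then $q_u=Q$. Otherwise $q_u\le q_{u-1}+1$ and $p_{u-1}\le p-1$, and we apply (4) to round $u-1$. In both cases,
$$(1-\theta)q_u\le2Q+p\le(1+\theta)p.\qquad\square$$

### 4.2 Constructing the Plans

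Let $k=\lceil1/\varepsilon\rceil-1$, so that $k\ge1$ and $\varepsilon<1/k$. Choose $0<\theta\le1/2$ with
$$\gamma:=\varepsilon\,\frac{1+\theta}{1-\theta}<\frac1k.$$
Then choose an integer $\lambda$ such that
$$k\mid\lambda-1,\qquad\frac{\lambda-1}k>\gamma\lambda,\qquad\lambda\ge\frac{2k}{\theta^2}.\tag{5}$$
Let $\varphi(x)=\lambda^{x+2}$. For $h\ge1$, let $T(h)$ be the result of applying $\varphi$ to $2h$ a total of $h$ times. The function $T$ is increasing, and $T(h)\ge\lambda^{2h}$.

**Lemma 4.3.** *Every nonempty finite set $A$ has a plan with the following property. Suppose $hk>|A|$, $d(H)\le hk$, and*
$$|\{y_1,\dots,y_p\}\setminus H|\le\gamma p\qquad\text{whenever }\lambda^{2h}\le p\le T(h).\tag{6}$$
*Then $y_p\in H$ for every $p>T(h)$.*

Closure produces a correct string from $hk$ correct strings. The error rate, however, guarantees only $k$ consecutive correct strings in a long stretch of the plan. We bridge the gap by a recursion of depth $h$, in which each level supplies $k$ more correct strings.

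*Proof.* For $b\ge1$, let *segment* $b$ consist of the positions $\lambda^{b-1}+1,\dots,\lambda^b$. Its length is $\ell_b=(\lambda-1)\lambda^{b-1}$.

Call the odd integers in $(\lambda^{b+1},\lambda^{b+2}]$ the *children* of $b$. There are at least $\lambda^b$ of them, and they lie in $(b,\varphi(b)]$. An odd integer has at most one parent, and an even integer has none. The trees rooted at $2,4,6,\dots$ are therefore disjoint.

We work in stages $h=1,2,\dots$. Each stage chooses finitely many strings and defines a finite set $A_h$. Put $A_0=A$ and $K_h=\operatorname{cl}(A_h)$. A string is *new* if it has not been chosen earlier in the construction. By Lemma 2.2(a), every closure contains a new string.

*The stages.* If $hk\le|A|$, set $A_h=A$. Otherwise, we use a recursive procedure $\mathrm{Chain}(b,Z)$, where $|Z|$ is a multiple of $k$ smaller than $hk$. It produces strings $v_1,\dots,v_{\lambda^b}$ as follows.

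1. Choose new strings $v_1,\dots,v_k$ from $K_{h-1}$.
2. For $i=1,\dots,\lambda^b-k$, put $Z_i=Z\cup\{v_i,\dots,v_{i+k-1}\}$.
   - If $|Z_i|=hk$, choose a new string $v_{i+k}\in\operatorname{cl}(Z_i)$.
   - Otherwise, run $\mathrm{Chain}(b_i,Z_i)$, where $b_i$ is the $i$th child of $b$, and let $v_{i+k}$ be the last string of that chain.
3. Write $v_1,\dots,v_{\ell_b}$, in order, into segment $b$.

Run $\mathrm{Chain}(2h,\varnothing)$, and let $A_h$ consist of its last $hk$ strings. All of them come after the part written in step 3, because $\lambda^{2h}-\ell_{2h}=\lambda^{2h-1}\ge hk$.

The positions that the stages fill are determined by $|A|$ alone. At the end of every stage $h$, if no chain in any stage fills position $h$, let $y_h$ be a new string of $K_h$.

*The construction gives a plan.* The strings of a chain are distinct and are chosen during its own call, so $|Z_i|=|Z|+k$. Stage $h$ therefore uses $h$ generations of the tree rooted at $2h$. Every segment $b$ that it uses satisfies
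$$\lambda^{2h}\le\lambda^b\le T(h).\tag{7}$$
Different calls use different segments. A call passes only its last string to its caller, and it does not write that string into its own segment. Hence no string occupies two positions.

If $hk>|A|$, then $hk\ge|A_{h-1}|$. Lemma 2.2(b), applied to the choices in order, shows that all chain strings of stage $h$ lie in $K_{h-1}$. It also gives $K_h\subseteq K_{h-1}$. Thus the sets $K_h$ decrease, and every $y_p$ lies in $K_0=\operatorname{cl}(A)$.

*Correctness.* Fix $h$ and $H$ as in the statement. We claim that every call $\mathrm{Chain}(b,Z)$ in stage $h$ satisfies
$$Z\subseteq H\quad\Longrightarrow\quad v_j\in H\text{ for all }j>\ell_b.\tag{8}$$
We prove this by induction, starting with the deepest calls.

By (5), segment $b$ splits into $\ell_b/k>\gamma\lambda^b$ disjoint runs of $k$ consecutive positions. By (6) and (7), at most $\gamma\lambda^b$ of its strings lie outside $H$. Some run $v_i,\dots,v_{i+k-1}$ therefore lies in $H$, and so $Z_i\subseteq H$.

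If $|Z_i|=hk$, then $v_{i+k}\in\operatorname{cl}(Z_i)\subseteq H$, since $d(H)\le hk$. Otherwise $v_{i+k}\in H$ by (8) for the recursive call. In either case, the next window of $k$ strings also lies in $H$. Repeating the argument to the end of the chain proves (8).

At the root, $Z=\varnothing$, so (8) gives $A_h\subseteq H$. Since $|A_h|=hk\ge d(H)$, we conclude that $K_h\subseteq H$.

Finally, let $p>T(h)$. By (7) and the monotonicity of $T$, no chain in the first $h$ stages fills position $p$. Thus $y_p$ either comes from a chain in a stage $h'>h$ and lies in $K_{h'-1}$, or was chosen from $K_p$. Both sets are contained in $K_h$, so $y_p\in H$. □

*Proof of Theorem 4.1.* Run the algorithm of Section 4.1 with these plans, and define $F(n)=4T(\lceil n/k\rceil)$. Fix a target $L$, put $n=d(L)$ and $h=\lceil n/k\rceil$, and consider a round with $q_t\ge F(n)$. By Lemma 4.2, we may assume $|A|<n\le hk$.

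From (5), we have $2n/\theta^2\le\lambda h\le\lambda^{2h}\le T(h)$. Lemma 4.2(a) then gives $p_t\ge T(h)$. For $\lambda^{2h}\le p\le T(h)$, Lemma 4.2(b) supplies a round $u$ with
$$|\{y_1,\dots,y_p\}\setminus L|\le|S_u\setminus L|\le\varepsilon q_u\le\gamma p.$$
Lemma 4.3 now shows that the unseen string $o_t=y_{p_t+1}$ belongs to $L$.

To bound $F$, choose $a\ge4$, depending only on $\lambda$, such that $a\varphi(x)\le2^{ax}$ for all $x\ge1$. By induction, $aT(h)$ is at most the result of exponentiating $2ah$ in base two $h$ times. Hence
$$\log^*F(n)\le h+\log^*(2ah)\le\frac nk+\log^*n+O_\varepsilon(1).\qquad\square$$

**Corollary 4.4.** *Let $k\ge1$ be an integer, and suppose $\frac1{k+1}<\varepsilon<\frac1k$. Every universal overhead $F$ for rate $\varepsilon$ satisfies*
$$\liminf_{n\to\infty}\frac{\log^*F(n)}n\ge\frac1k,$$
*and for some universal overhead this ratio converges to $1/k$.*

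*Proof.* Here $\lfloor1/\varepsilon\rfloor=\lceil1/\varepsilon\rceil-1=k$. Theorem 3.2, applied to $D=F\circ d$, gives $F(F(1)+kh+c_\varepsilon)>\operatorname{tow}(h)$ for all $h$. Since $F$ is nondecreasing, the lower bound follows. Theorem 4.1 attains it. □

## 5 Finite Levels and Sublinear Budgets

In Example 3.1, infinitely many languages share a threshold, and Theorem 3.2 gives the adversary a linear budget. We show that the tower disappears if the first feature is removed or the budget is reduced to a smaller power.

### 5.1 Finitely Many Languages per Threshold

**Proposition 5.1.** *For every $0<\varepsilon<1$, there is an integer $C_\varepsilon$ with the following property. If $d$ is achievable without replay and $\{H:d(H)\le n\}$ is finite for every $n$, then $C_\varepsilon d$ is achievable at rate $\varepsilon$.*

*Proof.* Choose $0<\theta\le1/2$ with $\gamma=\varepsilon(1+\theta)/(1-\theta)<1$. To construct the plan for $A$, start with $K=\operatorname{cl}(A)$ and examine the languages with $d(H)>|A|$ in nondecreasing order of threshold. If $K\cap H$ is infinite, *accept* $H$ and replace $K$ by $K\cap H$. Let $K_p$ be the infinite set remaining after all thresholds at most $p$ have been examined. Choose distinct strings $y_p\in K_p$.

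Follow these plans, and let $n=d(L)$. By Lemma 4.2, we may assume $|A|<n$. If $L$ was accepted, then $y_p\in L$ for all $p\ge n$.

If $L$ was not accepted, then $K_n\cap L$ is a finite set obtained by intersecting languages with thresholds at most $n$. It has fewer than $n$ elements, since otherwise it would contain the closure of an $n$-element set. In this case, $L$ contains fewer than $2n$ strings of the plan.

Put $p_0=\lceil\max\{2n/\theta^2,\ 2n/(1-\gamma)\}\rceil$. For a suitable $C_\varepsilon$, Lemma 4.2(a) shows that $q_t\ge C_\varepsilon n$ implies $p_t\ge p_0$. By Lemma 4.2(b), the target then contains at least $(1-\gamma)p_0\ge2n$ strings of the plan. It was therefore accepted, and $y_{p_t+1}\in L$. □

### 5.2 Sublinear Budgets

**Proposition 5.2.** *Let $0\le\beta<1$. The budget $\rho(q)=q^\beta$ has a universal overhead of order $O_\beta(n^{1/(1-\beta)})$. Every universal overhead for this budget is $\Omega_\beta(n^{1/(1-\beta)})$ for all sufficiently large $n$.*

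*Proof.* We begin with the lower bound. For each $0\le j\le\lceil\log_2N\rceil$, apply Lemma 3.4 to the indicator function of $X_{\min\{2^j,N\}}$, using $\lfloor2\cdot2^{j(1-\beta)}\rfloor$ blocks. If $2^{j-1}<q\le\min\{2^j,N\}$, then
$$|V\cap X_q|\le2^{j\beta}/2\le q^\beta.$$
Together, these strategies use $O_\beta(N^{1-\beta})$ blocks. Lemma 3.3 gives $F\big(F(1)+O_\beta(N^{1-\beta})\big)>N$ for every universal overhead $F$, which proves the lower bound.

For the upper bound, take $\theta=1/2$ and define $m(p)=\max\{|A|,\lfloor p^{1-\beta}/16\rfloor\}$. Begin the plan for $A$ with $|A|$ distinct strings of $\operatorname{cl}(A)$. For $p\ge|A|$, let $W_p$ consist of the last $m(p)$ strings among $y_1,\dots,y_p$, and choose a new string $y_{p+1}\in\operatorname{cl}(W_p)$. By Lemma 2.2, this defines a plan.

Let $n=d(L)$, and again assume $|A|<n$. We have $m(p)\le m(p+1)\le m(p)+1$. Therefore, once $m(p)\ge n$ and $W_p\subseteq L$, every later string of the plan lies in $L$.

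Put $p_0=\lceil(16n)^{1/(1-\beta)}\rceil$, and suppose $q_t\ge6p_0$. Lemma 4.2 gives $p_t\ge2p_0$ and shows that at most $(6p_0)^\beta\le6p_0^\beta$ of $y_1,\dots,y_{2p_0}$ lie outside $L$. Moreover,
$$n\le m(p_0)\le m(2p_0)\le p_0^{1-\beta}/8.$$
The positions in $(p_0,2p_0]$ thus contain at least $\lfloor8p_0^\beta\rfloor>6p_0^\beta$ disjoint runs of length $m(2p_0)$. One of these runs lies entirely in $L$. At its last position $p$, we have $W_p\subseteq L$ and $m(p)\ge n$. Hence $y_{p_t+1}\in L$, and $F(n)=6p_0$ is a universal overhead. □
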